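# Outer Learning Rate Schedules in Local SGD: Long Steps, Acceleration, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication is a bottleneck in distributed training, and Local SGD reduces it by taking $H$ local steps between synchronizations. The server then moves along the averaged update with an outer learning rate. On smooth convex problems, existing theory uses outer momentum to improve on the $1/R$ rate in the number of rounds $R$. We ask whether a schedule for the outer learning rate can accelerate on its own. We show that it can, and we determine by how much. With exact gradients, smoothness $L$, initial distance $D$, any inner learning rate $\eta\le1/L$ and any $H$, the best predetermined nonnegative schedule has worst-case error
$$\frac{D^2}{\eta H+1/L}\,R^{-\log_2(1+\sqrt2)+o(1)}.$$
The exponent is that of the silver stepsizes for gradient descent, and the factor $H$ gained from local steps is retained. However, the silver schedule itself can diverge exponentially as an outer schedule. Our schedule takes three plain averaging rounds before each long step, or one moderate round when $\eta LH$ is small. We also prove a guarantee for stochastic gradients, in which the period of the schedule trades optimization error against noise.

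## 1 Introduction

When a model is trained across poorly connected clusters, the number of communication rounds can dominate the cost. In Generalized Local SGD, each of $M$ nodes takes $H$ stochastic gradient steps, and the server scales their average displacement by an outer learning rate:
$$y_{m,r,0}=x_r,\qquad y_{m,r,h+1}=y_{m,r,h}-\eta g_{m,r,h},\qquad x_{r+1}=x_r+\gamma_r\Big(\frac1M\sum_{m=1}^M y_{m,r,H}-x_r\Big).\tag{1}$$

Khaled et al. (2025) analyze (1) with constant $\gamma_r=\gamma$ under the condition $\eta L(1+(\gamma-1)_+H)\le\frac14$. They show that a large $\gamma$ compensates for a small $\eta$. Once $\eta$ is of order $1/L$, the condition only allows $\gamma\le1+O(1/H)$, and the noiseless rate is $LD^2/(HR)$. To go faster they add Nesterov momentum on the server, which gives $LD^2/(HR^2)$ and requires storing a second model-sized vector. In their experiments, decaying outer schedules did not help.

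This leaves a natural question: *how fast can (1) be if the server keeps no momentum and only varies $\gamma_r$?*

For $H=1$ this is a question about gradient descent, where occasional long steps give the exponent
$$p=\log_2\rho\approx1.2716,\qquad \rho=1+\sqrt2 .$$
For $H>1$ the averaged displacement is in general not the gradient of any function (Charles and Rush, 2022). Neither the upper nor the lower bounds for gradient descent then apply.

**Contributions.**

- We give an explicit outer schedule with noiseless rate $O\big(D^2/((\eta H+1/L)R^p)\big)$ for every $H$ and every $\eta\le1/L$. We also bound its error under stochastic gradients (Theorem 1).
- We show that the unmodified silver schedule can diverge exponentially as an outer schedule, already in the plane (Proposition 1).
- We prove that for every $H$ and $\eta$, no nonnegative schedule has a better exponent (Theorem 2). Outer momentum is therefore polynomially faster than every such schedule.

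## 2 Related Work

Outer learning rates above $1$ appear in federated optimization in Karimireddy et al. (2020) and Jhunjhunwala et al. (2023). With exact gradients, (1) is gradient descent with an extrapolation every $H$ steps. Luner and Grimmer (2024) study one extrapolation at the end of the run. The closest work on repeated extrapolation is Liu (2026). For long blocks it certifies $\gamma_r=1+O(1/(H\sqrt{\log H}))$, which improves the constant in the $1/(HR)$ rate. Our outer learning rates are unbounded, and they improve the exponent.

The silver schedule is due to Altschuler and Parrilo (2025). Grimmer, Shu and Wang (2025) and Zhang and Jiang (2024) analyze it by joining two schedules with one long step. We adapt their form of certificate and their joining argument. The silver rate also holds for proximal gradient descent (Bok and Altschuler, 2025) and for the relaxed proximal point method (Wang et al., 2024), where the displacement is an exact gradient of the Moreau envelope. Long steps for SGD, which is the case $H=1$, are studied by Bai, Zeng and Zhou (2025) and in arXiv:2612.38556. We do not claim better noise terms in that case.

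For gradient descent, Ye and Liu (2026) proved that the exponent $p$ is optimal, building on Ma and Chen (2026) and Jung, Cho and Yun (2026). Jeong and Hong (2026) made the bound sharp up to constants. Our lower bound follows the plan of Ye and Liu: a chain of planar functions with gradients on a circular arc, and an extremal argument for choosing where the chain advances. Their planar functions are fitted to one gradient per step. We need a function that controls all $H$ local gradients of each round, uniformly in $H$ and $\eta$.

## 3 Theory

### 3.1 Preliminaries

**Assumption 1.** The function $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f_*$ at a point $x_*$.

**Assumption 2.** All nodes query the same oracle with fresh independent samples. The oracle is unbiased and has variance at most $\sigma^2$.

We write
$$D=\|x_0-x_*\|,\qquad \tau=\eta H+\frac1L,\qquad \omega=L\eta^2\sigma^2H,\qquad \Omega=\omega+\frac{\eta\sigma^2}{M}.$$
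The *length* of round $r$ is $\gamma_r\eta H$. All constants hidden in $O(\cdot)$ are absolute.

### 3.2 Main convergence result

**The schedule.** We start from one of two base blocks.

- Type I: $\mathcal S_0=(1,1,1)$, and we set $\beta=3$.
- Type II: $\mathcal S_0=(\beta)$ with $3\le\beta\le1/(12\eta LH)$. This is available when $\eta LH\le1/36$.

We then define
$$\mathcal S_{k+1}=(\mathcal S_k,\ \beta\rho^{k-1},\ \mathcal S_k).$$
The block $\mathcal S_k$ has at most $2^{k+2}-1$ entries, and they sum to $\beta\rho^k$. The Type I schedule does not depend on any problem parameter. For example,
$$\mathcal S_2\approx(1,1,1,\mathbf{1.24},1,1,1,\mathbf{3},1,1,1,\mathbf{1.24},1,1,1).$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\eta\le1/(2L)$. Run (1) with $n$ consecutive copies of $\mathcal S_k$, and let $\bar x$ be the average of the $n$ server iterates at which the copies end. Then*
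$$\mathbb E f(\bar x)-f_*\le\frac{D^2}{2n\beta\eta H\rho^k}+O\Big(2^{3k/2}\beta\Big(\frac{\eta\sigma^2}{M}+L\eta^2\sigma^2H\Big)\Big).$$
*If $\sigma=0$, the same holds for all $\eta\le1/L$.*

**Implications of Theorem 1.** Let $\sigma=0$ and take the largest admissible $\beta$, so that $\beta\eta H=\max\{3\eta H,1/(12L)\}\ge\tau/13$. Take $n=1$ and the largest $k$ with $2^{k+2}-1\le R$, so that $2^k>R/8$. Use $\gamma_r=1$ in the remaining rounds, which cannot increase $f$. This gives a guarantee for the last server iterate.

**Corollary 1.** *If $\sigma=0$, $\eta\le1/L$ and $R\ge3$, this schedule satisfies*
$$f(x_R)-f_*\le\frac{92\,D^2}{(\eta H+1/L)\,R^{p}}.$$

For $\eta=1/L$ the rate is $LD^2/(HR^{p})$. For arbitrarily small $\eta$ it is still $LD^2/R^{p}$. The schedule therefore accelerates and compensates for a small inner learning rate at the same time.

With noise, the period $P=2^k$ is a tuning parameter. Take Type I and $R=n(4P-1)$. Minimizing the bound over $\eta\le1/(2L)$ and rounding the exponents gives
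$$\mathbb Ef(\bar x)-f_*=O\Big(\frac{LD^2}{P^{0.27}HR}+P^{0.62}\frac{\sigma D}{\sqrt{MHR}}+P^{0.32}\frac{L^{1/3}\sigma^{2/3}D^{4/3}}{H^{1/3}R^{2/3}}\Big).$$
At $P=1$ this is the standard rate of Local SGD (Woodworth et al., 2020). Whenever the first term of that rate exceeds the others by a power of $R$, a larger $P$ improves it by a power of $R$.

**Proof sketch for Theorem 1.** The mean gradient $\bar g$ of a round is only an approximate subgradient at the round's starting point, and a long step multiplies the error by its length. Lemma 3 bounds this error by about $\eta H(\|v\|^2-\|\bar g\|^2)$, where $v$ is an approximate gradient at the starting point. So a round with a large error also has a short update.

A preceding block of total length $A$ leaves a reserve of $\frac{A^2}2\|v\|^2$ in our certificate, and the long step uses only $\frac{A^2}2\|\bar g\|^2$. The difference pays for the error once $A\ge\sqrt2\,\eta(H+1)$. Three averaging rounds guarantee this for every $H$. The full proof is in Appendix A.

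### 3.3 Divergence of the unmodified silver schedule

The silver schedule is $\gamma_r=1+\rho^{\nu(r+1)-1}$, where $\nu$ is the $2$-adic valuation. It begins $\sqrt2,\,2,\,\sqrt2,\,2+\sqrt2$.

On a convex quadratic with $\eta\le1/L$, the displacement of a round is the negative gradient of a $1$-smooth convex quadratic. So the silver guarantee applies to that quadratic for every $H$. This does not extend to general convex functions.

**Proposition 1.** *There are a convex $L$-smooth function on $\mathbb R^2$, a starting point and an integer $H$ such that, with exact gradients, $\eta=1/L$ and the silver outer schedule, $f(x_R)$ grows exponentially in $R$.*

The proof is in Appendix B. It uses a very large $H$, which we have not tried to reduce.

### 3.4 A lower bound for every schedule

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $R\ge2$, $H\ge1$, $\eta,L,D>0$ and $\gamma_0,\dots,\gamma_{R-1}\ge0$. Then there are a function satisfying Assumption 1, in dimension at most $R+1$, and a point with $\|x_0-x_*\|=D$, such that (1) with exact gradients gives*
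$$f(x_R)-f_*\ge e^{-C\sqrt{\log R}}\,\frac{D^2}{(\eta H+1/L)\,R^{p}}.$$

The proof is in Appendix C. Corollary 1 and Theorem 2 differ by a factor $R^{o(1)}$ that does not depend on $H$, $\eta$ or $L$.

## 4 Conclusion and Future Work

We determined the optimal exponent for predetermined nonnegative outer schedules. With exact gradients and $\eta$ of order $1/L$, such schedules improve the rate from $1/(HR)$ to $1/(HR^{p})$, and they cannot reach the $1/(HR^2)$ of momentum.

Several questions remain. We do not know whether the factor $e^{C\sqrt{\log R}}$ can be removed for $H>1$, or whether the noise amplification $2^{3k/2}$ can be reduced. Our results assume identically distributed data, and we have not tested the schedule experimentally.

# Supplementary material

## A Guarantees for the schedule

### A.1 Algorithm-independent results

Assume $\eta\le1/(2L)$. We use the standard representation of a gradient step as a proximal step. The conjugate $f^*$ is $1/L$-strongly convex, so
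$$\psi=\big(f^*-\tfrac\eta2\|\cdot\|^2\big)^*$$
is convex and smooth with constant $L/(1-\eta L)\le2L$. The condition $y\in\partial f^*(g)$ is equivalent to $y-\eta g\in\partial\psi^*(g)$. Also $\psi^*\le f^*$, with equality at $0$. Hence
$$\nabla\psi(y-\eta\nabla f(y))=\nabla f(y),\qquad \psi\ge f,\qquad \psi(x_*)=f_*.$$

We measure how far a vector $v$ is from being the gradient at $w$ by the Fenchel–Young gap
$$e(w,v)=\psi(w)+\psi^*(v)-\langle v,w\rangle\ge0 .$$
It is convex in $v$, and $e(w,\nabla\psi(y))=\psi(w)-\psi(y)-\langle\nabla\psi(y),w-y\rangle$. For all $w,w',z$,
$$\psi(w)-\psi(z)\le\langle v,w-z\rangle+e(w,v),\tag{2}$$
$$e(w',v)=e(w,v)+\psi(w')-\psi(w)-\langle v,w'-w\rangle.\tag{3}$$
For a random vector $Z$, write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. Convexity and smoothness give
$$0\le\mathbb E\psi(Z)-\psi(\mathbb EZ)\le L\operatorname{Var}Z.\tag{4}$$

### A.2 The mean local path

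Fix a starting point $x$. Consider either one round, with $J=H$ local steps, or three rounds with $\gamma=1$, with $J=3H$ local steps. Let $y_h$ be the iterate of the first node after $h$ local steps, replaced by the average over nodes when $H$ divides $h$. Put
$$\bar y_h=\mathbb Ey_h,\qquad \bar g_h=\mathbb E\nabla f(y_h),\qquad \bar g=\frac1J\sum_{h<J}\bar g_h .$$
The nodes are exchangeable, so $\bar y_{h+1}=\bar y_h-\eta\bar g_h$.

**Lemma 1.** *The following hold.*

(a) $e(\bar y_{h+1},\bar g_h)\le3\omega$ *for* $h<J$.

(b) $\psi(\bar y_i)-\psi(\bar y_j)\ge\eta\sum_{h=i}^{j-1}\|\bar g_h\|^2-6\omega$ *for* $i\le j\le J$.

(c) *For every point $w$, with $u_h=\bar g_h-\nabla\psi(w)$,*
$$e(w,\bar g_h)\le\langle u_h,\bar y_{h+1}-w\rangle-\tfrac1{4L}\|u_h\|^2+6\omega .$$

(d) *After one round of length $s$, the server iterate has mean $x-s\bar g$ and variance at most $s^2\sigma^2/(MH)$. After three rounds with $\gamma=1$, its variance is at most $3\eta^2\sigma^2H$, and is also $O(\eta H\Omega)$.*

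*Proof.* Let $y_h^\circ$ be exact gradient descent from $x$. A gradient step is nonexpansive, and the noise adds at most $\eta^2\sigma^2$ to the mean squared distance. By Jensen's inequality and exchangeability, averaging cannot increase the expectation of a convex function. Therefore
$$\mathbb E\|y_h-y_h^\circ\|^2\le\eta^2\sigma^2h.\tag{5}$$
Let $y_h^+=y_h-\eta\nabla f(y_h)$. It has mean $\bar y_{h+1}$, and $\nabla\psi(y_h^+)=\nabla f(y_h)$. By (5) and nonexpansiveness, both $y_h$ and $y_h^+$ have variance at most $3\omega/L$.

(a) By convexity of $e$ in its second argument,
$$e(\bar y_{h+1},\bar g_h)\le\mathbb Ee(\bar y_{h+1},\nabla\psi(y_h^+))\le L\operatorname{Var}y_h^+\le 3\omega .$$

(b) Convexity gives $\psi(y_h)\ge\psi(y_h^+)+\eta\|\nabla f(y_h)\|^2$. Smoothness and Jensen's inequality give $\mathbb E\psi(y_{h+1})\le\mathbb E\psi(y_h^+)+L\eta^2\sigma^2$. Summing over $h$,
$$\mathbb E\psi(y_i)-\mathbb E\psi(y_j)\ge\eta\sum_{h=i}^{j-1}\|\bar g_h\|^2-3\omega .$$
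Now apply (4) to $y_i$ and $y_j$.

(c) Since $\psi$ is convex and $2L$-smooth,
$$e(w,\nabla\psi(y_h^+))\le\langle\nabla\psi(y_h^+)-\nabla\psi(w),y_h^+-w\rangle-\tfrac1{4L}\|\nabla\psi(y_h^+)-\nabla\psi(w)\|^2 .$$
Take expectations, and use Jensen's inequality on the left side and on the last term. The expected inner product equals $\langle u_h,\bar y_{h+1}-w\rangle$ plus
$$\mathbb E\langle\nabla\psi(y_h^+)-\nabla\psi(\bar y_{h+1}),y_h^+-\bar y_{h+1}\rangle\le2L\operatorname{Var}y_h^+\le6\omega .$$

(d) In one round the $M$ local endpoints are independent, and each has variance at most $\eta^2\sigma^2H$. The server scales their average by $s/(\eta H)$, which gives the first claim.

For three rounds, the first bound is (5). For the second, write $y_J-y_J^\circ$ as the accumulated node-averaged noise plus the accumulated node-averaged gradient differences. Using (5) on the latter,
$$\operatorname{Var}y_J\le2\eta^2\sigma^2J\big(1/M+(\eta LJ)^2\big).$$
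Combine the two bounds using $\min\{1,1/M+a^2\}\le1/M+a$ with $a=\eta LH$. ∎

### A.3 Certified blocks

Call a block of rounds **$(A,N)$-certified** if the following holds for every starting point $x$. Its endpoint $w$ comes with a vector $v$, determined by $x$ and the block's samples, such that $\mathbb Ee(w,v)\le12\omega$ and, for every fixed $z$,
$$\mathbb E\Big[A(\psi(w)-\psi(z))+\tfrac12\|w-z\|^2+\tfrac{A^2}2\|v\|^2\Big]\le\tfrac12\|x-z\|^2+N.\tag{6}$$

**Lemma 2 (Base blocks).** *Let $t=\beta\eta H$. Both types of $\mathcal S_0$ are $(t,O(t\beta\Omega))$-certified.*

*Proof.* Let $\bar w=\mathbb Ew=x-t\bar g$. By Lemma 1(d), $\operatorname{Var}w=O(t\beta\Omega)$. By (2),
$$t\,\mathbb E[\psi(w)-\psi(z)]\le\tfrac12\|x-z\|^2-\tfrac12\|\bar w-z\|^2-\tfrac{t^2}2\|\bar g\|^2+t\,\mathbb Ee(w,\bar g).$$
It therefore suffices to find $v$ with
$$\mathbb Ee(w,v)\le12\omega,\qquad \mathbb Ee(w,\bar g)\le\tfrac t2\big(\|\bar g\|^2-\mathbb E\|v\|^2\big)+O(\beta\Omega).\tag{7}$$

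*Type I.* Here $\bar w=\bar y_J$ and $t=\eta J$. By (3) and Lemma 1(a,b),
$$e(\bar w,\bar g_h)\le\eta\sum_{h<j<J}\langle\bar g_h-\bar g_j,\bar g_j\rangle+9\omega.\tag{8}$$
Let $v$ be a vector of least norm among the $\bar g_h$. For that index every summand in (8) is nonpositive, so $e(\bar w,v)\le9\omega$. Averaging (8) over all $h$ gives
$$e(\bar w,\bar g)\le\frac t2\|\bar g\|^2-\frac\eta J\sum_{j<J}\Big(j+\frac12\Big)\|\bar g_j\|^2+9\omega\le\frac t2\big(\|\bar g\|^2-\|v\|^2\big)+9\omega .$$
By (3) and (4), replacing $\bar w$ by $w$ adds at most $3\omega$ to each expected gap. This proves (7).

*Type II.* Take $v=\nabla\psi(w)$, so that $e(w,v)=0$. Put
$$u_h=\bar g_h-v,\qquad U^2=\frac1H\sum_h\|u_h\|^2,\qquad \zeta=w-\bar w .$$
We have $\bar y_{h+1}-w=\sum_j\alpha_{hj}\bar g_j-\zeta$, where $\alpha_{hj}=\eta(\beta-\mathbf 1_{j\le h})\in[0,t/H]$. Since $\beta\ge3$, the sum $t_h=\sum_j\alpha_{hj}$ lies in $[2t/3,t]$.

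Lemma 1(c) holds at every point, and so at the random point $w$. It gives
$$0\le e(w,\bar g_h)\le t_h\langle u_h,v\rangle+\|u_h\|(tU+\|\zeta\|)-\tfrac1{4L}\|u_h\|^2+6\omega .$$
The right side is nonnegative, so we may multiply it by $t/t_h\in[1,3/2]$. Averaging over $h$ and using $t\le1/(12L)$,
$$\begin{aligned}e(w,\bar g)&\le t\langle\bar g-v,v\rangle-\tfrac1{8L}U^2+\tfrac32U\|\zeta\|+9\omega\\&\le\tfrac t2\big(\|\bar g\|^2-\|v\|^2\big)+\tfrac92L\|\zeta\|^2+9\omega .\end{aligned}$$
Finally, $L\,\mathbb E\|\zeta\|^2\le Lt\beta\eta\sigma^2/M\le\beta\Omega$. This proves (7). ∎

**Lemma 3 (Error of the outer gradient).** *Consider one round started at $w$, with mean gradient $\bar g$. For every vector $v$,*
$$e(w,\bar g)\le\frac{\eta(H+1)}2\big(\|v\|^2-\|\bar g\|^2\big)+2e(w,v)+9\omega .$$

*Proof.* Let $\delta_j=\psi(w)-\psi(\bar y_j)$. By (2), Young's inequality and Lemma 1(b),
$$\delta_j\le\eta\sum_{h<j}\langle v,\bar g_h\rangle+e(w,v)\le\frac{\eta j}2\|v\|^2+\frac{\delta_j+6\omega}2+e(w,v).$$
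Thus $\delta_j\le\eta j\|v\|^2+2e(w,v)+6\omega$. By (3) and Lemma 1(a),
$$e(w,\bar g_h)\le3\omega+\delta_{h+1}-\eta\sum_{j\le h}\langle\bar g_h,\bar g_j\rangle .$$
Average over $h$, using the convexity of $e(w,\cdot)$ and
$$\sum_{j\le h<H}\langle\bar g_h,\bar g_j\rangle=\frac{H^2}2\|\bar g\|^2+\frac12\sum_h\|\bar g_h\|^2\ge\frac{H(H+1)}2\|\bar g\|^2. \qquad ∎$$

**Lemma 4 (Joining blocks).** *Let a block be $(A,N)$-certified with $A\ge3\eta H$. Run it, then one round of length $s=A/\rho$, then the block again. The combined block is*
$$\Big(\rho A,\ (1+\rho^2)N+O\big(A^2\Omega/(\eta H)\big)\Big)\text{-certified}.$$

*Proof.* Let $(w,v)$ and $(w',v')$ belong to the first and second copies. Write $\mathbb E_1$ for expectation given the first copy. Let $\bar g$ be the conditional mean gradient of the middle round, and put
$$u=w-s\bar g,\qquad \epsilon=e(w,\bar g),\qquad Q=\tfrac{A^2}2\mathbb E_1\|v'\|^2,\qquad N'=N+\frac{s^2\sigma^2}{2MH}.$$
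By (6) and Lemma 1(d), every $z$ determined by the first copy satisfies
$$\mathbb E_1\big[A(\psi(w')-\psi(z))+\tfrac12\|w'-z\|^2\big]+Q\le\tfrac12\|u-z\|^2+N'.\tag{9}$$

Let $d=u-\mathbb E_1w'$ and $\Delta=\mathbb E_1\psi(w')-\psi(w)$. Take $z=\mathbb E_1w'$ and $z=w$ in (9), and apply Jensen's inequality in each case. This gives
$$Q\le\tfrac12\|d\|^2+N',\qquad A\Delta+\tfrac12\|d\|^2+s\langle\bar g,d\rangle+Q\le N'.$$
By (2), we also have $-\Delta\le\langle\bar g,d\rangle+s\|\bar g\|^2+\epsilon$. Add $s$ times this inequality to the previous two:
$$(A-s)\Delta+2Q\le s^2\|\bar g\|^2+s\epsilon+2N'.$$
Since $\rho(A-s)=A+s=\sqrt2A$, multiplying by $\rho$ gives
$$(A+s)\Delta+2\rho Q\le\rho s^2\|\bar g\|^2+A\epsilon+2\rho N'.\tag{10}$$

Now fix $z$. By (2),
$$s(\psi(w)-\psi(z))\le\tfrac12\|w-z\|^2-\tfrac12\|u-z\|^2+\tfrac{s^2}2\|\bar g\|^2+s\epsilon.\tag{11}$$
Add (6) for the first copy to the expectations of (9), (10) and (11). Since $2A+s=\rho A$ and $1+2\rho=\rho^2$, the result is (6) for $(w',v')$, with $\rho A$ in place of $A$ and with additive error
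$$N+\rho^2N'+\mathbb E\Big[\sqrt2A\epsilon-\tfrac{A^2}2\big(\|v\|^2-\|\bar g\|^2\big)\Big].$$
By Lemma 3, the bracket is at most
$$\Big(\sqrt2A-\frac{A^2}{\eta(H+1)}\Big)\epsilon+\frac{A^2}{\eta(H+1)}\big(2e(w,v)+9\omega\big).$$
The first term is nonpositive, because $\epsilon\ge0$ and $A/(\eta(H+1))\ge3/2>\sqrt2$. The second has expectation at most $33A^2\omega/(\eta H)$. Also $N'-N\le A^2\Omega/(\eta H)$. Finally, the bound $\mathbb Ee(w',v')\le12\omega$ is inherited from the second copy. ∎

*Proof of Theorem 1.* By Lemmas 2 and 4, $\mathcal S_k$ is $(t\rho^k,N_k)$-certified, where
$$N_0=O(t\beta\Omega),\qquad N_{k+1}=(1+\rho^2)N_k+O(\rho^{2k}t\beta\Omega).$$
Summing a geometric series gives $N_k=O((1+\rho^2)^kt\beta\Omega)$. Since $1+\rho^2=2^{3/2}\rho$, we have $N_k/(t\rho^k)=O(2^{3k/2}\beta\Omega)$.

Apply (6) with $z=x_*$ to each of the $n$ copies, and telescope the distances. The claim follows from $f\le\psi$, $\psi(x_*)=f_*$ and Jensen's inequality.

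For Type I, the bound $2L$ on the smoothness of $\psi$ was used only to multiply variances. So when $\sigma=0$ the proof works for all $\eta<1/L$, and $\eta=1/L$ follows by continuity. For Type II, $\eta\le1/(2L)$ holds automatically. ∎

## B Proof of Proposition 1

**The function.** Identify $\mathbb R^2$ with $\mathbb C$. Let $K=100$ and $\eta=K^{-2}$. For $z=|z|e^{i\theta}$ with $\theta\in[0,\pi]$, define
$$\psi(z)=\tfrac12|z|^2e^{-2K\theta},$$
and let $\psi=+\infty$ on the open lower half-plane. The Hessian of $|z|e^{-K\theta}$ has eigenvalues $0$ and $(1+K^2)e^{-K\theta}/|z|$. Hence $\psi$ is closed and convex.

Let $f$ be the Moreau envelope of $\psi$ with parameter $\eta$. It is convex and $L$-smooth with $L=1/\eta$. It vanishes at $0$ and is bounded below by a positive multiple of $|z|^2$. A gradient step on $f$ is the map $T=\operatorname{prox}_{\eta\psi}$, which is positively homogeneous.

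**One round.** In the open upper half-plane, $\nabla\psi(z)=e^{-2K\theta}(1-iK)z$. For nonzero $y$ in the closed upper half-plane, the optimality condition for $z=T(y)$ is solved by
$$y=z(1+b-iK'b),\qquad b=\eta e^{-2K\arg z}.$$
Here $K'=K$ if $\arg z<\pi$, and $K'\in[0,K]$ if $\arg z=\pi$, where the normal cone supplies the difference. Such a solution exists by the intermediate value theorem applied to the argument.

Start at $1$. Each step lowers the logarithm of the modulus by at most $b+K^2b^2/2\le3b/2$. Each step that does not land on the negative axis raises the argument by $\arctan\frac{Kb}{1+b}\ge Kb/2$. Since $b\ge b_\pi=\eta e^{-2K\pi}$, the negative axis is reached after finitely many steps. By then the logarithm of the modulus has fallen by at most $3\pi/K+3\eta/2<0.1$.

On the negative axis, $T(y)=y/(1+b_\pi)$. So for large enough $H$,
$$T^H(1)=-a,\qquad T^H(-1)=-a',\qquad a'=(1+b_\pi)^{-H}\le0.1,\qquad a\ge0.9a'.$$

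**The server iterates.** Let $x_0=1$. For even $r$ we have $\gamma_r=\sqrt2$, and if $x_r>0$ then
$$x_{r+1}=-(\gamma_r-1)\big(1+(2+\sqrt2)a\big)x_r<0 .$$
For odd $r$ we have $\gamma_r\ge2$, and if $x_r<0$ then
$$x_{r+1}=(\gamma_r-1-\gamma_ra')|x_r|\ge(\gamma_r-1)(1-2a')|x_r|>0 .$$
So the signs alternate, and
$$|x_R|\ge\big[(1+3a')(1-2a')\big]^{\lfloor R/2\rfloor}\prod_{r<R}(\gamma_r-1).$$
The bracket exceeds $1$. By Legendre's formula, the product equals $\rho^{\nu(R!)-R}\ge\rho^{-1-\log_2R}$. Hence $|x_R|$ and $f(x_R)$ grow exponentially. ∎

## C Proof of Theorem 2

Replace $(f,\eta)$ by $(\tau f,\eta/\tau)$ and rescale space. We may then assume $\tau=D=1$, so that $\eta H\le1$ and $L\ge1$. It suffices to construct a $1$-smooth function. Number the rounds $1,\dots,R$, and call their lengths $\ell_1,\dots,\ell_R$.

Fix $0<\varepsilon\le1/10$ and put
$$Y_0=e^{4/\varepsilon},\qquad c=\frac{Y_0}\varepsilon,\qquad \kappa=\frac{1+\varepsilon}{1-\varepsilon},\qquad q=\log_2\big(1+\sqrt{1+\kappa}\big)=p+O(\varepsilon).$$

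### C.1 A planar function that turns the outer gradient

Let $\theta_0=\arcsin\varepsilon$ and $G(\theta)=(\cos\theta+\varepsilon,\ \sin\theta-\varepsilon)$. For $y=(X,Y)$, define
$$\Gamma(y)=\max_{\theta_0\le\theta\le\pi/2}\langle G(\theta),y\rangle,\qquad \Phi=\chi\circ\Gamma,$$
where $\chi(0)=0$ and $\chi'(u)=\min\{1,(u/12-1)_+\}$.

Where $\Gamma>0$, the maximizer is unique: it is the angle in $[\theta_0,\pi/2]$ nearest to $\arg y$. There $\nabla\Gamma$ has norm at most $2$ and local Lipschitz constant at most $1/\|y\|\le2/\Gamma(y)$. It follows that $\Phi$ is nonnegative, convex and smooth with constant $4/12+2/12=1/2$. Its gradient lies in $[0,1+\varepsilon]\times[0,1-\varepsilon]$. We use two further properties.

- **(P1)** If $X\le-c$, then $\Phi$ and $\nabla\Phi$ vanish at $(X,Y_0)$. Indeed, $\Gamma\le\varepsilon X+Y_0\le0$ there.
- **(P2)** If $Y\le0$, then $\partial_Y\Phi=0$. Indeed, $\Phi=\chi((\cos\theta_0+\varepsilon)X)$ on that half-plane.

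**Lemma 5.** *Consider any rounds of total length $s$, followed by a last round of length $\ell$. There is $X_0\in[0,(1+\varepsilon)s]$ such that, when (1) is run on $\Phi$ from $(X_0,Y_0)$:*

- *every local iterate has $X\ge-2$ and $Y>0$;*
- *the final server iterate has $Y\le Y_0-(1-\varepsilon)\ell$.*

*Proof.* The first coordinate at the start of the last round depends continuously on $X_0$ and lies in $[X_0-(1+\varepsilon)s,X_0]$. Choose $X_0\in[0,(1+\varepsilon)s]$ to make it zero. Both coordinates of the server iterates are nonincreasing, so every round starts with $X\ge0$ and $Y\le Y_0$.

We show by induction that every round starts with $Y\ge e^{1/\varepsilon}$. Consider a round that starts at such a point $x=(X,Y)$. Let $\theta=\arg x$ and $\xi=X/Y$. Its local iterates are within distance $2$ of $x$. They therefore have $\Gamma\ge24$, and their arguments are within $\varepsilon/2$ of $\theta$. So each local gradient $(a_1,a_2)$ equals $G(\theta')$, where $\theta'=\theta_0$ or $|\theta'-\theta|\le\varepsilon/2$.

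In the first case, $a_2=0<a_1$. In the second case, the identity $G_1(\theta)-\xi G_2(\theta)=\varepsilon(1+\xi)$ gives $a_1-\xi a_2\ge\varepsilon(1+\xi)/2$, while $a_2\le\sin\theta\le\sqrt2/(1+\xi)$. In both cases,
$$a_1-\xi a_2>0,\qquad \varepsilon(1+\xi)^2a_2\le3(a_1-\xi a_2).\tag{12}$$
These conditions are linear in $(a_1,a_2)$, so the average gradient of the round satisfies them too. From now on $a$ denotes that average.

Suppose the round is not the last. The next server iterate $(X',Y')$ is $x$ minus a nonnegative multiple of $a$, and $X'\ge0$. Hence $Y'a_1-X'a_2=Y(a_1-\xi a_2)>0$, which gives $Y'>0$. By (12), $\xi'=X'/Y'\le\xi$ and
$$\log\frac Y{Y'}=\log\Big(1+\frac{(\xi-\xi')a_2}{a_1-\xi a_2}\Big)\le\frac{3(\xi-\xi')}{\varepsilon(1+\xi)^2}\le\frac3\varepsilon\Big(\frac1{1+\xi'}-\frac1{1+\xi}\Big).$$
Over the rounds so far, the right side telescopes to at most $3/\varepsilon$. Thus $Y'\ge Y_0e^{-3/\varepsilon}=e^{1/\varepsilon}$. This completes the induction and proves the first claim.

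In the last round all local iterates have $X\le0$. Every local gradient is then $G(\pi/2)=(\varepsilon,1-\varepsilon)$, which proves the second claim. ∎

### C.2 Chaining

Let $b_r=(\ell_r-c)_+$, and consider the word
$$c,\ b_1,\ c,\ b_2,\ \dots,\ b_R,\ c .$$
Choose rounds $r_1<\dots<r_k$ with $b_{r_i}>0$, where $k=0$ is allowed. Deleting these letters splits the word into pieces with sums $S_1,\dots,S_{k+1}$. If $s_i$ is the total length of the rounds in piece $i$, then $S_i\ge s_i+c$.

**Lemma 6.** *There is a convex $1$-smooth function on $\mathbb R^{k+1}$, with a starting point at distance $1$ from a minimizer, such that*
$$f(x_R)-f_*\ge\frac1{8S_{k+1}}\prod_{i=1}^k\Big(\frac{b_{r_i}}{\kappa S_i}\Big)^2 .$$

*Proof.* For $i\le k$, let stage $i$ consist of the rounds in piece $i$ followed by round $r_i$. Apply Lemma 5 to this stage. Let $X_{0,i}$ be its starting first coordinate and $Y_i^{\rm end}$ its final second coordinate. Define
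$$d_1=1,\qquad \lambda_i=\frac{d_i}{X_{0,i}+c},\qquad d_{i+1}=-\lambda_iY_i^{\rm end}.$$
We have $X_{0,i}+c\le(1+\varepsilon)S_i$ and $-Y_i^{\rm end}\ge(1-\varepsilon)(b_{r_i}+c)-Y_0\ge(1-\varepsilon)b_{r_i}$. Therefore
$$d_{i+1}\ge d_i\,\frac{b_{r_i}}{\kappa S_i}.\tag{13}$$

Let $a=d_{k+1}/(2S_{k+1})$, and define $\phi$ by $\phi(0)=0$ and $\phi'(u)=\min\{u_+/2,a\}$. Set
$$f(u)=\sum_{i=1}^k\lambda_i^2\,\Phi\Big(\frac{u_i}{\lambda_i}-c,\ -\frac{u_{i+1}}{\lambda_i}\Big)+\phi(u_{k+1}).$$
Each term is $1/2$-smooth and each coordinate occurs in at most two terms, so $f$ is $1$-smooth. Start at $u_1=1$ and $u_{i+1}=-\lambda_iY_0$. By (P1), changing $u_1$ to $0$ gives a point with $f=0$. This is a minimizer at distance $1$.

We claim that stage $i$ starts with $u_i=d_i$ and with all later coordinates at their initial values. This holds for $i=1$. During stage $i$, as long as the local iterates have $u_i>0$ and $u_{i+1}<0$, two things hold:

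- term $i-1$ has zero derivative in $u_i$, by (P2);
- all terms after the $i$th have zero gradient, by (P1) and the definition of $\phi$.

So $(u_i,u_{i+1})$ follows the rescaled trajectory of Lemma 5. That trajectory preserves both inequalities at every local iterate, because $c>2$. The stage therefore ends with $u_{i+1}=d_{i+1}$, which proves the claim.

In the remaining rounds, including their local steps, $u_{k+1}$ falls by at most $a(s_{k+1}+1)\le d_{k+1}/2$. It stays positive, so by (P2) only $\phi$ acts on it. Hence
$$f(x_R)\ge\phi(d_{k+1}/2)=\frac{ad_{k+1}}2-a^2\ge\frac{d_{k+1}^2}{8S_{k+1}}.$$
Now apply (13). ∎

### C.3 Choosing the rounds

The next lemma is a weighted form of the extremal argument of Jung, Cho and Yun (2026) and Ye and Liu (2026). We include a full proof.

**Lemma 7.** *Consider a word $c_0,b_1,c_1,\dots,b_n,c_n$ with $c_j>0$ and $b_r\ge0$. For $I\subseteq\{r:b_r>0\}$, delete the letters $b_r$ with $r\in I$, and let $S_1,\dots,S_{|I|+1}$ be the sums of the pieces. Define*
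$$\operatorname{cost}(I)=\kappa^{|I|}\,\frac{\prod_iS_i}{\prod_{r\in I}b_r}.$$
*Then $U:=\min_I\operatorname{cost}(I)$ is at most $W:=\big(\sum_jc_j^{1/q}\big)^q$.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial. Fix the $c_j$, and suppose that $U>W$ for some $b$.

*A maximizer exists.* If $c_{r-1}+b_r+c_r\le(c_{r-1}^{1/q}+c_r^{1/q})^q$, fuse these three letters into one. Induction then gives $U\le W$. Since $q>1$, this covers all sufficiently small $b_r$.

The cost of a set containing $r$ is $\kappa/b_r$ times the product of its costs in the two subwords on either side of $b_r$. Induction therefore gives $U\le\kappa W^2/b_r$, which covers all sufficiently large $b_r$. So $U$ attains its maximum at some $b\in(0,\infty)^n$. Fix this $b$, and call $I$ *tight* if its cost equals $U$.

*Tight sets.* Adding $r$ to $I$ splits a piece into parts with sums $S'$ and $S''$. It multiplies the cost by
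$$\frac{\kappa S'S''}{b_r(S'+b_r+S'')}.$$
This factor is strictly increasing in $S'$ and $S''$, and these sums can only shrink when $I$ grows. Hence $\log\operatorname{cost}$ is submodular, and the submodular inequality is strict for two disjoint nonempty sets. It follows that tight sets are closed under intersection, and that any two nonempty tight sets intersect.

The empty set is tight. Otherwise some $r$ lies in every tight set, and slightly decreasing $b_r$ increases $U$. Some nonempty set is also tight, since otherwise slightly increasing any $b_r$ increases $U$. So the intersection $I_0$ of all nonempty tight sets is nonempty and tight.

Suppose that $I_0$ contains two indices $r,r'$. An arbitrarily small perturbation can increase $b_r+b_{r'}$ and decrease $b_rb_{r'}$. This increases the cost of every tight set, a contradiction. Thus $I_0=\{r\}$.

*The recursion.* Let $S'$ and $S''$ be the sums of the subwords on either side of $b_r$. Tightness of $\emptyset$ and $\{r\}$ gives
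$$U=S'+b_r+S''=\kappa S'S''/b_r .$$
Tightness of $\{r\}$ also shows that $S'$ and $S''$ are the minimum costs of their subwords. By induction, $S'^{1/q}+S''^{1/q}\le W^{1/q}$. The numbers $x=S'/U$ and $y=S''/U$ satisfy $x+y+\kappa xy=1$. We show that this implies
$$x^{1/q}+y^{1/q}\ge1,\tag{14}$$
which gives $U\le W$, a contradiction.

By symmetry assume $x\le y$, and regard $y$ as a function of $x\in[0,2^{-q}]$. By the definition of $q$, the right endpoint has $x=y$. So (14) is an equality at both endpoints. Since $y'=-(1+\kappa y)/(1+\kappa x)$, the derivative of the left side of (14) has the sign of
$$F(x)=\Big(1-\frac1q\Big)\log\frac yx-\log\frac{1+\kappa y}{1+\kappa x}.$$
Differentiating,
$$(1+\kappa x)F'(x)=2\kappa-\Big(1-\frac1q\Big)\Big(\kappa+\frac1{xy}\Big).$$
This is increasing in $x$, because $(xy)'=(y-x)/(1+\kappa x)\ge0$. Since $F(0+)=+\infty$ and $F(2^{-q})=0$, the function $F$ is first positive and then nonpositive. So the left side of (14) attains its minimum at an endpoint, which proves (14). ∎

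*Proof of Theorem 2.* Apply Lemma 7 to the word of Section C.2, with its last letter replaced by $\Lambda=cR^q$. Then $W=2^q\Lambda$. The last piece now has sum
$$S_{k+1}-c+\Lambda\ge\max\{S_{k+1},\Lambda\}\ge\sqrt{S_{k+1}\Lambda}.$$
So some choice of rounds satisfies
$$S_{k+1}\prod_{i=1}^k\Big(\frac{\kappa S_i}{b_{r_i}}\Big)^2\le4^q\Lambda .$$
Since $2^q\le5/2$, Lemma 6 gives
$$f(x_R)-f_*\ge\frac1{50\,cR^q}\ge R^{-p}\exp\big(-O(1/\varepsilon+\varepsilon\log R)\big).$$
Take $\varepsilon=\min\{1/10,(\log R)^{-1/2}\}$ and undo the rescaling. ∎
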